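# How Wide Must the Window of Frank-Wolfe Sampling Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe-based Sampling (`FWS`) is a pure exploration algorithm that, in round $t$, considers only the alternatives whose log-likelihood ratio statistic is within $R_t$ of the smallest one. We determine what this window costs when rewards are Gaussian. Let $T$ be the leading term of the sample complexity lower bound. For a window $R_t\propto t^{1-\alpha}$ with $0<\alpha<1$, `FWS` uses $T+O(T^{\max(\alpha,1-\alpha)})$ samples in expectation, and this order is attained. When two alternatives are binding and the window grows slowly, the excess is $(\kappa+o(1))\sum_{t\le T}1/R_t$ with an explicit $\kappa$. For a constant window $R\ge 2\log J$, the worst-case efficiency over low-signal problems with $J$ alternatives is $1-(\log J)/R+o(1)$. The loss from narrow windows is caused by noise, which keeps pushing binding alternatives out of view.

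## 1 Introduction

In pure exploration with fixed confidence, a learner samples $K$ arms until she can answer a question about their unknown parameter $\mu$ with error probability at most $\delta$. Write $\ell=\log(1/\delta)$. She needs at least $T-O(1)$ samples in expectation [2], where

$$T=\ell/F^\star,\qquad F^\star=\max_{\omega\in\Sigma}\ \min_{j\le J}f_j(\omega,\mu).\tag{1}$$

Here $\Sigma$ is the simplex, and $f_j$ is the rate at which the allocation $\omega$ gathers evidence against the $j$-th convex set of alternatives. For an algorithm with stopping time $\tau$, we call $\mathbb E[\tau]-T$ its *excess* and $\liminf_{\delta\to0}T/\mathbb E[\tau]$ its *efficiency*.

The `FWS` algorithm of Wang, Tzeng and Proutiere [1] takes one Frank-Wolfe step on (1) per round. The step uses the functions $f_j$ that are within $r_t$ of the minimum. In units of log-likelihood, this is a *window* of width $R_t=tr_t$. Asymptotic optimality is stated in [1] under the conditions

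$$\text{(i)}\ \ \frac1t\sum_{s\le t}r_s\to0,\qquad \text{(ii)}\ \ R_t\to\infty,$$

and the experiments there use $r_t=t^{-0.9}/K$. The window is the only tuning parameter of the algorithm. We ask how the sample complexity depends on it.

**Contributions.** 1) We bound the excess for every sequence satisfying (i) and (ii). The choice $r_t=t^{-1/2}$ gives $O(\sqrt\ell)$ on every instance. Among nonincreasing sequences $r_t$, both conditions are necessary.

2) For instances with two binding alternatives, we find the excess of narrow windows with its exact constant. On a three-armed linear bandit, the tuning of [1] has excess about $0.49\,T^{0.9}$.

3) For constant windows, we show that the critical width is of order $\log J$, and we find the asymptotic worst-case efficiency when $R\ge2\log J$.

The main obstacle is that the estimation error can be much larger than $r_t$. The set of alternatives in view is then decided by the noise, so the algorithm cannot be analyzed as if $\mu$ were known. We instead treat the $J$ likelihood ratio statistics as interacting random walks.

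## 2 Related Work

Track-and-Stop [2] is asymptotically optimal, with excess at most of order $\ell^{3/4}$ up to logarithms [6]. The game-based algorithms of [3] reach $O(\sqrt{\ell\log\ell})$, the smallest published excess that we know for general structures. Optimizing Theorem 2 of [1] gives at best $O(\ell^{11/12})$ for `FWS`. These bounds are non-asymptotic and cover exponential families. Ours improves their order for Gaussian rewards, with unspecified instance-dependent constants.

Frank-Wolfe sampling without a window was observed to fail numerically in [4, 5]. Enlarged subdifferentials come from nonsmooth optimization, see [8]. The update of [1] is reused in [7] with $r_t=t^{-1/16}$. We know of no earlier lower bound on the cost of a positive window.

The proof in [1] uses (ii) only through the condition that $R_t$ exceeds a bound on the gradients (equation (39) there). It would therefore also cover large constant windows, which we show to be suboptimal. The faulty step is Lemma 8 of [1]: the enlarged subdifferential need not be upper hemicontinuous where some $f_j$ lies on the edge of the window. Theorem 1 below recovers the conclusion of [1] in our setting by another argument.

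Our proofs borrow smoothing from Nesterov [9] and the classical computation of boundary pushes for reflected Brownian motion [10]. The instance behind Theorem 3 resembles moving-window synchronization in parallel simulation [11], where fast processors wait for the slowest one.

## 3 Preliminaries

### 3.1 Assumptions and properties of the objective

Arm $k$ returns $\langle a_k,\mu\rangle$ plus standard Gaussian noise, and $a_1,\dots,a_K$ span $\mathbb R^d$. Taking $a_k=e_k$ gives the model with one mean per arm. The parameter set $\Lambda$ is a finite disjoint union of open sets, one per answer. For each answer, the closure of the set of parameters with a different answer is given as a finite union of closed convex sets, called *pieces*.

Fix $\mu\in\Lambda$ and let $\mathcal C_1,\dots,\mathcal C_J$ be the pieces for its answer. For $\omega\in\mathbb R_+^K$ and $\pi$ with the same answer as $\mu$, set

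$$V_\omega=\sum_k\omega_ka_ka_k^\top,\qquad f_j(\omega,\pi)=\inf_{\lambda\in\mathcal C_j}\tfrac12\|\pi-\lambda\|_{V_\omega}^2,\qquad F_\pi=\min_jf_j(\cdot,\pi).$$

For $\omega>0$, the minimizer $\lambda_j(\omega,\pi)$ is unique, and the gradient $g_j=\nabla_\omega f_j$ has coordinates $g_{jk}=\frac12\langle a_k,\pi-\lambda_j\rangle^2$. By definition,

$$\langle\omega,g_j(\omega,\pi)\rangle=f_j(\omega,\pi),\qquad\langle\omega',g_j(\omega,\pi)\rangle\ge f_j(\omega',\pi)\quad\text{for all }\omega'\ge0.\tag{2}$$

All instances below satisfy the following assumption. We need no assumption on curvature.

**Assumption 1.** *There are $L>0$ and a closed ball $\mathcal B$ around $\mu$, on which the answer is constant, such that $g_{jk}(\omega,\pi)\le L$ for all $j,k$, $\omega>0$ and $\pi\in\mathcal B$.*

Polyhedral pieces, which cover all the Gaussian examples of [1], always satisfy it. Indeed, Stewart's theorem [12] says that if $X$ has full column rank, then $(X^\top DX)^{-1}X^\top D$ is bounded over positive diagonal matrices $D$. A weighted projection onto a polyhedron is a weighted least-squares fit on the affine hull of one of finitely many faces, so it is bounded.

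The $f_j$ are continuous on $\Sigma\times\mathcal B$. Since $\sqrt{2f_j}$ is a distance to a set, they satisfy there

$$|f_j(\omega,\pi)-f_j(\omega,\mu)|\le C\|\pi-\mu\|_{V_\omega}.\tag{3}$$

Constants $c,C$ may depend on the instance, the threshold and $(r_t)$, but not on $t$ or $\delta$.

### 3.2 Sampling, stopping and decision rules

Let $N(t)$ be the vector of pull counts and $\hat\mu(t)$ the least-squares estimate. `FWS` pulls each arm once and sets $n(K)=(1,\dots,1)$. Write $x(t)=n(t)/t$.

Round $t+1$ is *forced* if $\lfloor(t+1)/K\rfloor$ is a square or $\hat\mu(t)\notin\Lambda$. In that case $z(t+1)$ is uniform. Otherwise

$$z(t+1)\in\operatorname*{argmax}_{z\in\Sigma}\ \min_{j:\ f_j<\min_if_i+r_t}\langle z-x(t),g_j\rangle,\tag{4}$$

where $f_j,g_j$ refer to the pieces of the empirical answer and are evaluated at $(x(t),\hat\mu(t))$. The algorithm sets $n(t+1)=n(t)+z(t+1)$ and pulls an arm $A_{t+1}$ maximizing $n_k(t+1)/N_k(t)$. Our results hold for any fixed tie-breaking rule. By [1, Lemmas 12 and 13],

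$$-(K-1)\le N_k(t)-n_k(t)\le1,\qquad KN_k(t)\ge n_k(t)\ge c\sqrt t.\tag{5}$$

The algorithm returns the empirical answer at the first time $\tau$ when $Z(t)=F_{\hat\mu(t)}(N(t))$ reaches $\beta(t,\delta)$. We set $Z(t)=0$ if $\hat\mu(t)\notin\Lambda$. We use any threshold that guarantees error at most $\delta$ and satisfies $\ell\le\beta(t,\delta)\le\ell+C\log(2+t+\ell)$, such as those of [13].

When $\mathbb E[\tau]<\infty$, the change-of-measure inequality [14, Lemma 1] gives

$$\sum_k\mathbb E[N_k(\tau)]\,\tfrac12\langle a_k,\mu-\lambda\rangle^2\ge\ell-1\quad\text{for all }\lambda\in\textstyle\bigcup_j\mathcal C_j.\tag{6}$$

## 4 The Window and the Sample Complexity

### 4.1 Growing windows

**Theorem 1.** *Assume (i) and (ii), and let $\rho_t=\min\{\sqrt t,\inf_{s\ge t}R_s\}$. As $\delta\to0$,*

$$\mathbb E[\tau]\le T+O\Big(\sum_{t\le2T}\big(r_t+1/\rho_t\big)\Big).$$

The proof is in Appendix B. The update gives every statistic in the window a drift of about $F^\star-r_t$ or more. We smooth their minimum at scale $\rho_t$, so that statistics outside the window get no weight. The noise then costs $O(1/\rho_t)$ per round.

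### 4.2 The exact cost of a narrow window

Call $\mu$ a *two-piece instance* if the following hold.

- The optimal allocation $\omega^\star$ is unique, and exactly two pieces, $j=1,2$, have $f_j(\omega^\star,\mu)=F^\star$.
- For these pieces, $\lambda_j(\omega,\pi)$ has a limit $\lambda_j^\star$ as $(\omega,\pi)\to(\omega^\star,\mu)$. Let $g_j^\star$ be the limiting gradient.
- Each $g_j^\star$ has a unique largest coordinate $k_j$, and both $b_1=g^\star_{1k_1}-g^\star_{2k_1}$ and $b_2=g^\star_{2k_2}-g^\star_{1k_2}$ are positive.

There is then a probability vector $p$ such that $c_k=F^\star-p_1g^\star_{1k}-p_2g^\star_{2k}\ge0$ for all $k$ (Appendix C.1). The number $c_k$ is the evidence wasted by one pull of arm $k$. Define

$$\sigma^2=\|\lambda_1^\star-\lambda_2^\star\|^2_{V_{\omega^\star}},\qquad\kappa=\frac{\sigma^2}{4F^\star}\Big(\frac{c_{k_1}}{b_1}+\frac{c_{k_2}}{b_2}\Big).$$

**Theorem 2.** *Let $\mu$ be a two-piece instance.*

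*(a) If $R_t$ is nondecreasing, tends to infinity and is $o(\sqrt t)$, then*

$$\mathbb E[\tau]=T+(\kappa+o(1))\sum_{t\le T}\frac1{R_t}.$$

*(b) If $\kappa>0$, $r_t$ is nonincreasing and $R_t\not\to\infty$, then the efficiency is less than one.*

The proof is in Appendix C. The difference of the two statistics behaves like a Brownian motion of variance $\sigma^2$ reflected in $[-R_t,R_t]$. Each end must push by $\sigma^2/(4R_t)$ per round. A pull of arm $k_j$ supplies a push of $b_j$ and wastes $c_{k_j}$.

We have $c_k=0$ on the support of $\omega^\star$. Hence $\kappa=0$ when all arms are needed, as in unstructured best arm identification.

### 4.3 Constant windows

Let $r_t=R/t$ with $R\ge1$. Let $\mathcal E(J,R)$ be the infimum of the efficiency over instances with $J$ pieces and $KL\le1$. This condition makes single pulls small compared with the window. Every instance satisfies it once its feature vectors are scaled down.

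**Theorem 3.** *For all $J$ and $R\ge1$,*

$$\mathcal E(J,R)\ge1-\frac{\log J+\log R+4}{R}.$$

*Suppose $J\to\infty$ and $(\log J)/R\to\theta\in[0,\infty]$. If $\theta\le\frac12$, then $\mathcal E(J,R)\to1-\theta$. If $\theta>\frac12$, then $\limsup\mathcal E(J,R)\le1/(4\theta)$.*

Thus, as $J$ grows, the worst-case efficiency tends to one exactly when $R/\log J\to\infty$. It tends to zero when $R/\log J\to0$.

The proof is in Appendix D. In the hard instance, statistics inside the window move independently and those outside stand still. The slowest of the $J$ walks then delays all the others.

## 5 Examples

### 5.1 Best arm identification in a linear bandit

Take $a_1=(1,0)$, $a_2=(0,1)$, $a_3=(-1,-1)$ and $\mu=(6,-1)$. These are three arms whose means are known to sum to zero. Piece $j$ is the half-plane where arm $j+1$ is at least as good as arm 1.

At $\omega^\star=(25,24,0)/49$, the projections are given by $\mu-\lambda_1^\star=(24,-25)/7$ and $\mu-\lambda_2^\star=(48,25)/11$. Therefore

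$$g_1^\star=\frac{(576,\,625,\,1)}{98},\qquad g_2^\star=\frac{(2304,\,625,\,5329)}{242},\qquad f_1=f_2=\frac{300}{49}.$$

With $p=(1679,121)/1800$ we get $p_1g_1^\star+p_2g_2^\star=(300,300,73)/49$. By (2), an allocation of value at least $300/49$ must satisfy $\omega_3=0$ and $\langle\omega,g_1^\star\rangle=300/49$. Hence $\omega^\star$ is the unique optimum and $c=(0,0,227/49)$.

Here $k_1=2$, $k_2=3$, $b_1>0$, $b_2=130500/5929$ and $\sigma^2=64800/3773$. This gives

$$\kappa=7491/50750\approx0.148.$$

For $r_t=t^{-0.9}/3$, the excess is equivalent to $\frac{10}3\kappa\,T^{0.9}\approx0.49\,T^{0.9}$. For $r_t=t^{-1/2}$, it is $O(\sqrt T)$.

### 5.2 Thresholding in monotone bandits

Wide windows fail for a different reason. Consider two arms with nonzero means $\mu_1<\mu_2$, and ask how many are negative. Take $\mu=(-2,-1)$. As in [1, Appendix G.1], the pieces are $\{\lambda_1\le0\le\lambda_2\}$ and $\{0\le\lambda_1\le\lambda_2\}$.

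**Proposition 1.** *On this instance, if $r_t$ is nonincreasing, then $\mathbb E[\tau]\ge T+cTr_{\lfloor T\rfloor}-3$ for some $c>0$ and all small $\delta$.*

*Proof.* We have $f_1=\omega_2\pi_2^2/2$, $f_2=f_1+\omega_1\pi_1^2/2$ and $T=2\ell$. Almost surely, after some time $t_0$, the estimate $\pi=\hat\mu(t)$ satisfies $\pi_1<\pi_2<0$ and $\pi_1^2\le8$. There are then three cases.

- Both pieces are in the window. For $z-x=(-y,y)$, the objective in (4) is $\frac12\min\{y\pi_2^2,\,y(\pi_2^2-\pi_1^2)\}$. Its only maximizer is $y=0$, so $x$ does not move.
- Only piece 1 is in the window. Then $x_1(t)\ge r_t/4$, so $x_1(t+1)\ge r_t/8$.
- The round is forced. Then $x_1(t+1)\ge\min\{x_1(t),1/2\}$.

Thus $\inf_tx_1(t)/r_t>0$ almost surely. By Lemma 3 below, $\mathbb P(\tau\ge T/2)\to1$, so (5) gives $\mathbb E[N_1(\tau)]\ge cTr_{\lfloor T\rfloor}-1$. Finally, (6) with $\lambda=(-2,0)$ gives $\mathbb E[N_2(\tau)]\ge T-2$. $\square$

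Theorems 1 and 2 and the two examples give the following.

**Corollary 1.** *For nonincreasing $r_t$, `FWS` is asymptotically optimal on every instance if and only if $r_t\to0$ and $tr_t\to\infty$. For $r_t\propto t^{-\alpha}$ with $0<\alpha<1$, the excess is $O(\ell^{\max(\alpha,1-\alpha)})$ on every instance, and it has exactly this order on one of the two instances above.*

## 6 Conclusion

A wide window lets `FWS` stall, while a narrow one makes it pull wasteful arms in response to noise. Among power laws, $r_t\propto t^{-1/2}$ is the unique best choice in the worst case.

Several questions remain. We have not found the limit of $\mathcal E(J,R)$ for $\frac12<\theta<\infty$, nor the constant $\kappa$ for more than two binding pieces. The hard instance of Theorem 3 has a number of arms exponential in $J$. All our proofs use Gaussian rewards.

## References

[1] P.-A. Wang, R.-C. Tzeng, A. Proutiere. Fast pure exploration via Frank-Wolfe. NeurIPS, 2021.

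[2] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[3] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.

[4] P. Ménard. Gradient ascent for active exploration in bandit problems. arXiv:1905.08165.

[5] R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. ICML, 2020.

[6] R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.

[7] U. Das, A. Azize, D. Basu. Safely optimal: pure exploration in bandits with unknown linear constraints. arXiv:2612.41198.

[8] S. Ravi, M. Collins, V. Singh. A deterministic nonsmooth Frank Wolfe algorithm with coreset guarantees. INFORMS Journal on Optimization, 2019.

[9] Y. Nesterov. Smooth minimization of non-smooth functions. Mathematical Programming, 2005.

[10] J. M. Harrison. *Brownian Motion and Stochastic Flow Systems*. Wiley, 1985.

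[11] A. Kolakowska, M. Novotny, G. Korniss. Algorithmic scalability in globally constrained conservative parallel discrete event simulations of asynchronous systems. arXiv:cs/0211013.

[12] G. W. Stewart. On scaled projections and pseudoinverses. Linear Algebra and its Applications, 1989.

[13] E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. JMLR, 2021.

[14] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[15] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

## A The Statistics as Random Walks

The sampling rule does not depend on $\delta$, so we run it forever. Let $\varepsilon_t$ be the noise in round $t$.

Write $X_t=O_*(y_t)$ if $X_t/y_t$ is bounded in $L^p$ for every finite $p$. An $O_*(t^a)$ term with $a<1$ is almost surely $o(t)$. By Burkholder's inequality, a martingale with $O_*(1)$ increments has running maximum $O_*(\sqrt t)$. Events of probability $O(t^{-p})$ for every $p$ are called *rare*.

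### A.1 Concentration

Let $S_l(i)$ be the sum of the first $i$ noise variables of arm $l$, and set

$$\Gamma(m)=\sum_l\sup_{i\ge1}\frac{|S_l(i)|}{\max(i,m)}.$$

This is nonincreasing in $m$. Doob's inequality on dyadic blocks gives $\Gamma(m)=O_*(m^{-1/2})$.

We have $\hat\mu-\mu=V_N^{-1}\sum_la_lS_l(N_l)$, and Stewart's theorem gives $|a_k^\top V_N^{-1}a_l|\le C/\max(N_k,N_l)$. Hence

$$|\langle a_k,\hat\mu(t)-\mu\rangle|\le C\,\Gamma(N_k(t)).\tag{7}$$

By (5), $\|\hat\mu(t)-\mu\|=O_*(t^{-1/4})$. So $\hat\mu(t)\notin\mathcal B$ is rare, and $O_*(\sqrt t)$ of the first $t$ rounds are forced.

### A.2 Increments, drift and stopping

Let $\pi(t)=\hat\mu(t)$ if $\hat\mu(t)\in\mathcal B$, and $\pi(t)=\mu$ otherwise. Let $Y_j(t),\lambda_j(t),g_j(t)$ be the values of $f_j,\lambda_j,g_j$ at $(n(t),\pi(t))$. Define

$$u_j(t)=\langle a_{A_{t+1}},\pi(t)-\lambda_j(t)\rangle,\qquad\mathcal A(t)=\{j:Y_j(t)<\min_iY_i(t)+R_t\}.$$

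When $\hat\mu(t)\in\mathcal B$, the pieces used in (4) are those of $\mathcal A(t)$. We call them *active*.

**Lemma 1.** *We have*

$$Y_j(t+1)-Y_j(t)=\langle z(t+1),g_j(t)\rangle+u_j(t)\varepsilon_{t+1}+\mathrm{err}_j(t),$$

*where $\sum_{s<t}\big(|\mathrm{err}_j(s)|+\|g_j(s+1)-g_j(s)\|\big)=O_*(\sqrt t)$.*

*Proof.* Write $a=a_{A_{t+1}}$, $\varepsilon=\varepsilon_{t+1}$, $z=z(t+1)$ and $\zeta_t=\langle a,\hat\mu(t)-\mu\rangle$. If $\hat\mu(t)$ or $\hat\mu(t+1)$ is outside $\mathcal B$, the summand is $O(t+|\varepsilon|)$. This event is rare, so such rounds contribute $O_*(1)$ in total.

Otherwise, let $V=V_{n(t)}$ and $V'=V+V_z$. The estimate moves by $h=V_{N(t+1)}^{-1}a\,(\varepsilon-\zeta_t)$. By (5), the matrices $V,V',V_{N(t+1)}$ differ by $O(1)$ and have inverses of norm $O(t^{-1/2})$. Thus $V'h=(a+O(t^{-1/2}))(\varepsilon-\zeta_t)$.

Put $Q(\lambda)=\frac12\|\hat\mu(t)-\lambda\|_V^2$ and $P(\lambda)=\frac12\|\hat\mu(t+1)-\lambda\|_{V'}^2-Q(\lambda)$. The function $P$ is convex, and $w=\hat\mu(t)-\lambda_j(t)$ is bounded. At $\lambda_j=\lambda_j(t)$,

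$$P(\lambda_j)=\tfrac12\|w\|_{V_z}^2+\langle w,V'h\rangle+\tfrac12\|h\|_{V'}^2,\qquad\nabla P(\lambda_j)=-V_zw-V'h=O(1+|\varepsilon|).$$

For $\lambda\in\mathcal C_j$, optimality of $\lambda_j$ and convexity give

$$(Q+P)(\lambda)\ge(Q+P)(\lambda_j)+\tfrac12\|\lambda-\lambda_j\|_V^2+\langle\nabla P(\lambda_j),\lambda-\lambda_j\rangle.$$

So the minimizer moves by $O(t^{-1/2}(1+|\varepsilon|))$, and the minimum changes by $P(\lambda_j)+O(t^{-1/2}(1+\varepsilon^2))$. The summand is therefore $O(|\zeta_t|+t^{-1/2}(1+\varepsilon^2))$. Finally, (7) gives $\sum_{s<t}|\zeta_s|\le CK\sum_{m\le t}\Gamma(m)=O_*(\sqrt t)$. $\square$

**Lemma 2.** *Let $q(t)=\big(F^\star-r_t-\min_{j\in\mathcal A(t)}\langle z(t+1),g_j(t)\rangle\big)_+$. Then $\sum_{s<t}q(s)=O_*(t^{3/4})$. The sum is $O_*(\sqrt t)$ if $F_\mu(x(t))<F^\star-\eta$ is rare for every $\eta>0$.*

*Proof.* Since $q\le F^\star$, forced rounds and rounds with $\hat\mu(t)\notin\mathcal B$ contribute $O_*(\sqrt t)$.

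In any other round, let $\omega$ be an optimal allocation for $\mu$. By (2), the value of (4) is at least $F_{\pi(t)}(\omega)-F_{\pi(t)}(x(t))-r_t$. Also $\langle x(t),g_j(t)\rangle\ge F_{\pi(t)}(x(t))$. Hence each active $j$ has $\langle z(t+1),g_j(t)\rangle\ge F_{\pi(t)}(\omega)-r_t$. By (3),

$$q(t)\le C\|\hat\mu(t)-\mu\|_{V_\omega}=O_*(t^{-1/4}).$$

For the second claim, there is $\eta>0$ such that every $x$ with $F_\mu(x)\ge F^\star-\eta$ admits an optimal $\omega$ supported on $\{k:x_k\ge\eta\}$. Otherwise, counterexamples with $\eta\to0$ would have an optimal limit point, which would itself serve as $\omega$. With this choice, (5) and (7) give $q(t)\le C\,\Gamma(\eta t/K)=O_*(t^{-1/2})$ outside a rare event. $\square$

**Lemma 3.** *Almost surely, $Z(t)=tF_\mu(x(t))+o(t)$ and $\liminf_{\delta\to0}\tau/T\ge1$.*

*Suppose further that $\min_jY_j(t)\ge vt-B_t-O_*(t^a)$, where $v>0$, $\frac12\le a<1$, and $B_t=o(t)$ is deterministic, nonnegative and nondecreasing. Then, with $T'=\ell/v$,*

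$$\mathbb E\big(\tau-T'-C(B_{2T'}+T'^a)\big)_+=O(T'^a).$$

*Proof.* When $\hat\mu(t)\in\mathcal B$, (5) gives $|Z(t)-\min_jY_j(t)|\le2KL$. With (3) and $\beta\ge\ell$, this proves the first claim.

For the second, $\tau>t$ implies $\min_jY_j(t)<\beta(t,\delta)+2KL$ outside a rare event. Fix a large $p$. For $t=T'+y\le2T'$ with $y\ge C(B_{2T'}+T'^a)$, Markov's inequality gives $\mathbb P(\tau>t)=O((T'^a/y)^p)$. For $t>2T'$, it gives $O(t^{-(1-a)p})$. Sum these bounds over $t$. $\square$

## B Proof of Theorem 1

For $y\in\mathbb R^J$, let $\Phi_\rho(y)=\min_w\{\langle w,y\rangle+\frac\rho2\|w\|^2\}$, where $w$ ranges over probability vectors. This is nondecreasing in $\rho$, is 1-Lipschitz in the sup norm, and lies between $\min_j y_j$ and $\min_jy_j+\rho/2$.

The minimizer has the form $w_j=(\nu-y_j)_+/\rho$. Since $w_j\le1$, we have $\nu\le\min_iy_i+\rho$. So $w_j=0$ unless $y_j<\min_iy_i+\rho$. Strong convexity in $w$ gives

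$$\Phi_\rho(y+v)\ge\Phi_\rho(y)+\langle w,v\rangle-\|v\|^2/(2\rho).$$

The sequence $\rho_t$ is nondecreasing and at most $R_t$. The minimizer at $Y(t)$ is thus supported on $\mathcal A(t)$, and Lemma 1 yields

$$\Phi_{\rho_{t+1}}(Y(t+1))-\Phi_{\rho_t}(Y(t))\ge F^\star-r_t-q(t)+\langle w,u(t)\rangle\varepsilon_{t+1}-\frac{C(1+\varepsilon_{t+1}^2)}{\rho_t}-\|\mathrm{err}(t)\|_\infty.$$

Put $B_t=C\sum_{s\le t}(r_s+1/\rho_s)$ with $C$ large. This is $o(t)$ by (i) and (ii). Summing,

$$\min_jY_j(t)\ge tF^\star-B_t-\sum_{s<t}q(s)-O_*(\sqrt t).$$

By (3) and the first part of Lemma 2, $F_\mu(x(t))\ge F^\star-o(1)-O_*(t^{-1/4})$. The second part of Lemma 2 now applies and gives $\sum_{s<t}q(s)=O_*(\sqrt t)$. Since $B_{2T}\ge\sqrt T$, Lemma 3 gives

$$\mathbb E(\tau-T-CB_{2T})_+=O(\sqrt T),\tag{8}$$

which proves the theorem. $\square$

## C Proof of Theorem 2

### C.1 Multipliers and the three types of round

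No $z\in\Sigma$ has $\langle z,g_j^\star\rangle>F^\star$ for both $j$. Otherwise, take such a $z>0$ and put $\omega=(1-s)\omega^\star+sz$. For small $s>0$ and $j=1,2$, (2) gives

$$f_j(\omega,\mu)\ge(1-s)F^\star+s\langle z,g_j(\omega,\mu)\rangle>F^\star.$$

The other pieces also exceed $F^\star$, which contradicts optimality. The minimax theorem now provides $p$. Since $\langle\omega^\star,g_j^\star\rangle=F^\star$, we have $\sum_k\omega_k^\star c_k=0$.

Let $D=Y_2-Y_1$. By Lemma 1,

$$D(s+1)-D(s)=m_s+\sigma_s\varepsilon_{s+1}+\mathrm{err}(s),\tag{9}$$

where $m_s=\langle z(s+1),g_2(s)-g_1(s)\rangle$, $\sigma_s=\langle a_{A_{s+1}},\lambda_1(s)-\lambda_2(s)\rangle$, and $\mathrm{err}$ now denotes $\mathrm{err}_2-\mathrm{err}_1$.

Consider a late unforced round with $(x(s),\hat\mu(s))$ close to $(\omega^\star,\mu)$. Only pieces 1 and 2 can be active, and the round has one of three types.

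- **Type 1:** $D(s)\ge R_s$. Then $z=e_{k_1}$ and $m_s=-b_1+o(1)$.
- **Type 2:** $D(s)\le-R_s$. Then $z=e_{k_2}$ and $m_s=b_2+o(1)$.
- **Type 0:** $|D(s)|<R_s$. Then $m_s=D(s)/s$, so $|m_s|\le r_s$.

To verify the last case, suppose $m_s>D(s)/s$. The term $j=1$ in (4) is then strictly smaller than the term $j=2$. So $z$ maximizes $\langle\cdot,g_1(s)\rangle$ locally, hence globally, and $z=e_{k_1}$. This gives $m_s=-b_1+o(1)<D(s)/s$, a contradiction. The reverse inequality is excluded in the same way.

Let $W_j(t)$ count the rounds of type $j$ up to time $t$, and put $W=W_1+W_2$.

### C.2 Part (a)

Let $H_t=\sum_{s\le t}1/R_s$. Then $H_t=o(t)$, $\sqrt t=o(H_t)$ and $\sum_{s\le t}r_s=o(\sqrt t)$. By Appendix B, $x(t)\to\omega^\star$ almost surely. After a finite random time, every unforced round therefore has one of the three types.

**Step 1: $D(t)=O_P(\sqrt t)$.** Suppose $D(t)\ge R_t$. Sum (9) from the last time when $D(s)<R_s$, or from the random time above if that is later. After the first step, all unforced rounds have negative drift. The starting value, the forced rounds, the martingale and the errors each contribute at most $O_P(\sqrt t)$. The case $D(t)\le-R_t$ is symmetric.

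**Step 2: $W_j(t)/H_t\to\sigma^2/(4b_j)$ in probability.** Fix $\eta>0$. Choose a smooth $\phi$ with $\phi''$ compactly supported and

$$\phi'(y)=\tfrac{1+y}2\ \text{ on }[-1,1],\qquad|\phi'-1|\le\eta\ \text{ on }[1,\infty),\qquad|\phi'|\le\eta\ \text{ on }(-\infty,-1].$$

Put $y_s=D(s)/R_s$ and $\Delta_s=m_s+\sigma_s\varepsilon_{s+1}$. The function $\phi(y)-y\phi'(y)$ is bounded. By Taylor's formula, the increment of $R_s\phi(y_s)$ is

$$\phi'(y_s)\Delta_s+\frac{\phi''(y_s)\Delta_s^2}{2R_s}+O\Big(\frac{1+|\varepsilon_{s+1}|^3}{R_s^2}+|\mathrm{err}(s)|+R_{s+1}-R_s\Big).$$

Sum over $s<t$. The total is $O_P(\sqrt t)$ by Step 1, and the remainders sum to $o_P(H_t)$. Replacing $\Delta_s$ and $\Delta_s^2$ by their conditional means costs $O_P(\sqrt t)$.

The first-order terms then sum to $-b_1W_1+(O(\eta)+o(1))W+O_P(\sqrt t)$. The constant in $O(\eta)$ depends only on $b_1,b_2$.

For the second-order terms, $t^{-1}\sum_{s<t}\sigma_s^2\to\sigma^2$, so summation by parts gives $\sum_{s<t}\sigma_s^2/R_s=(\sigma^2+o(1))H_t$. In type 0 rounds, $\phi''=\frac12$ and $m_s\to0$. Since $R_s\to\infty$, the other rounds change the sum by $o(1)W+O_P(\sqrt t)$. Thus

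$$b_1W_1=\tfrac14\sigma^2H_t+(O(\eta)+o(1))W+o_P(H_t).$$

The same holds for $b_2W_2$ by symmetry. Adding the two shows that $W\le CH_t+o_P(H_t)$, with $C$ independent of small $\eta$. Letting $\eta\to0$ completes the step. In particular,

$$c_{k_1}W_1(t)+c_{k_2}W_2(t)=(\kappa F^\star+o_P(1))H_t.\tag{10}$$

**Step 3: lower bound.** Average (6) at $\lambda_1^\star,\lambda_2^\star$ with weights $p$:

$$F^\star\,\mathbb E[\tau]\ge\ell-1+\sum_kc_k\mathbb E[N_k(\tau)].$$

With probability tending to one, $\tau\ge t:=\lfloor(1-\eta)T\rfloor$, and then $N_{k_j}(\tau)\ge W_j(t)-K$. Concavity of $H$ gives $H_t\ge(1-\eta-o(1))H_T$. Using (10) and letting $\eta\to0$, we get $\mathbb E[\tau]\ge T+(\kappa-o(1))H_T$.

**Step 4: upper bound.** The drift of $p_1Y_1+p_2Y_2$ is at least $F^\star-r_s-q(s)$ in type 0 rounds. It is $F^\star-c_{k_j}+o(1)$ in type $j$ rounds. Lemma 1, the second part of Lemma 2, Step 1 and (10) give

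$$Z(t)\ge tF^\star-(\kappa F^\star+o_P(1))H_t.$$

Apply this at $t=\lceil T+(\kappa+\eta)H_T\rceil$. There $H_t\sim H_T$ and $\beta(t,\delta)=F^\star T+O(\log T)$, so $\mathbb P(\tau>t)\to0$. Since $B_{2T}=O(H_T)$, (8) yields $\mathbb E[\tau]\le t+o(H_T)$. Let $\eta\to0$. $\square$

### C.3 Part (b)

Suppose the efficiency is one. By Lemma 3, $\tau/T\to1$ in probability. Since $\ell\le Z(\tau)=\tau(F_\mu(x(\tau))+o(1))$, we have $x(\tau)\to\omega^\star$ in probability. The allocation moves by $O(1/t)$ per round, so $x(\lfloor T\rfloor)$ has the same limit. As $T$ ranges over all large reals, $x(t)\to\omega^\star$ in probability.

The hypotheses imply $r_t\to0$. So all but $o_P(t)$ rounds have one of the three types, and $D(t)=o_P(t)$.

Since $\kappa>0$, we may assume $c_{k_1}>0$. Then $\omega^\star_{k_1}=0$, so $W_1(t)\le n_{k_1}(t)=o_P(t)$. Summing (9) gives $W_2(t)=o_P(t)$ as well. Hence

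$$\#\{s\le t:|D(s)|\ge R_s\}=o_P(t).\tag{11}$$

Choose $M$ and $t_i\to\infty$ with $R_{t_i}\le M$. By monotonicity of $r_t$, we have $R_s\le2M$ on $[t_i,2t_i]$.

Since $\sigma>0$, some arm $k$ has $\omega_k^\star>0$ and $\langle a_k,\lambda_1^\star-\lambda_2^\star\rangle\ne0$. It is pulled $(\omega_k^\star+o_P(1))t_i$ times in this interval. By the law of large numbers, a fixed positive fraction of these pulls have $|\sigma_s\varepsilon_{s+1}|>4M+L+1$. Only $o_P(t_i)$ rounds have $|\mathrm{err}(s)|>1$. In each of the remaining ones, (9) forces $|D(s)|>2M$ or $|D(s+1)|>2M$. This contradicts (11). $\square$

## D Proof of Theorem 3

### D.1 The guarantee

We may assume $R>\log(JR)+4$. Set $\eta=(\log(JR)+2)/R<1$ and

$$U_j(t)=\eta Y_j(t)+\eta^2\langle N(t)-n(t),g_j(t)\rangle.$$

The second term compensates for tracking. By (5), its absolute value is at most $KL\le1$.

We have $u_j^2=2g_{jA_{t+1}}$. By Lemma 1, up to errors of total size $O_*(\sqrt t)$, the increment of $U_j$ is

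$$v_j=\eta(1-\eta)\langle z,g_j\rangle+\eta u_j\varepsilon_{t+1}+\tfrac12\eta^2u_j^2.$$

Conditionally on the past, $\mathbb E_t[e^{-v_j}]=e^{-\eta(1-\eta)\langle z,g_j\rangle}$.

Let $w_j=e^{-U_j}/\sum_ie^{-U_i}$. The inactive pieces have total weight at most $Je^{2-\eta R}=1/R$. Put $y=\eta(1-\eta)(F^\star-r_t-q(t))_+$, which is at most 1. Jensen's inequality gives

$$\mathbb E_t\Big[-\log\sum_jw_je^{-v_j}\Big]\ge y-\log\Big(1+\frac{e^y-1}R\Big)\ge\Big(1-\frac2R\Big)y.$$

Up to the same errors, the bracket is the increment of $-\log\sum_je^{-U_j}$, and this quantity is at most $\eta\min_jY_j+1$. The bracket is also $O(1+|\varepsilon_{t+1}|)$. Summing and using Lemma 2,

$$\min_jY_j(t)\ge(1-\eta)(1-2/R)F^\star t-O_*(t^{3/4}).$$

By Lemma 3, the efficiency is at least $(1-\eta)(1-2/R)\ge1-\eta-2/R$, as claimed. Since efficiencies are at most one, this also settles the case $\theta=0$.

### D.2 The hard instance

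Fix $J\ge2$ and a small $\gamma>0$. There is an arm $0$. For each nonempty $I\subset[J]$, there is also a *group* of $G=2^J$ arms $(I,\xi)$, indexed by $\xi\in\{\pm1\}^J$. Take $a_k=e_k$ and $\mu=0$. Define

$$v_I=1+\frac{J-|I|}{J^2},\qquad\chi_I=\sqrt{2\gamma v_I},\qquad\bar\lambda_{I,j}=\frac1G\sum_\xi\xi_j\lambda_{(I,\xi)},$$

$$\mathcal C_j=\{\lambda:\ \lambda_0\ge\sqrt\gamma,\ \ \bar\lambda_{I,j}\ge\chi_I\text{ for all }I\ni j\}.$$

The two answers correspond to the sets $\{\lambda_0<\sqrt\gamma\}$ and $\bigcup_j\operatorname{int}\mathcal C_j$. The second answer has the single piece $\{\lambda_0\le\sqrt\gamma\}$.

Let $\tilde\omega_I$ be the harmonic mean of the weights in group $I$. For $\pi_0<\sqrt\gamma$, minimizing separately in each group gives

$$g_{j0}=\tfrac12(\sqrt\gamma-\pi_0)^2,\qquad g_{j,(I,\xi)}=\tfrac12\mathbb 1\{j\in I\}\,(\chi_I-\bar\pi_{I,j})_+^2\,\big(\tilde\omega_I/\omega_{(I,\xi)}\big)^2.$$

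On the ball of radius $\sqrt\gamma/2$ we can take $L=C_J\gamma$, where $C_J$ denotes a constant depending only on $J$. Thus $KL\le1$ for small $\gamma$. The uniform allocation on group $[J]$ shows that $F^\star\ge\gamma$.

**Groups stay balanced.** Within a group, (4) charges only arms of least weight. Indeed, for any other arm, the column $(g_{jk})_j$ is a multiple less than one of the column of a least-weighted arm. Its mass could be replaced by a smaller mass on that arm, with the remainder given to arm $0$. This would strictly increase every $\langle z,g_j\rangle$.

Under the second answer, (4) charges only arm $0$. Hence, within a group, the $n_k(t)$ always differ by at most $1$, and the $N_k(t)$ by at most $K+1$.

It follows that the gradients converge almost surely, to $\gamma/2$ on arm $0$ and to $\gamma v_I\mathbb 1\{j\in I\}$ on group $I$. The noise coefficients converge to $-\sqrt\gamma$ and $-\xi_j\chi_I\mathbb 1\{j\in I\}$. We substitute these limits in Lemma 1. The absolute errors then sum to $o(t)$ almost surely.

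**The algorithm samples the group $\mathcal A(t)$.** The uniform allocation on group $\mathcal A=\mathcal A(t)$ gives each active piece a drift of $\gamma v_{\mathcal A}+o(1)$. Since $r_t\to0$, the solution of (4) does at least as well, up to $o(1)$.

Average the limiting gradients over $j\in\mathcal A$. The result is $\gamma v_{\mathcal A}$ on group $\mathcal A$, and it is strictly smaller on every other arm:

- it is $\gamma v_I$ on a group $I\supsetneq\mathcal A$;
- it is at most $\gamma(1+1/J)(1-1/J)$ on a group $I\not\supset\mathcal A$;
- it is $\gamma/2$ on arm $0$.

So in unforced rounds, $z$ puts mass $1-o(1)$ on group $\mathcal A(t)$.

### D.3 The slowest walk delays the others

Fix $h>0$ and cut time into blocks of $m=\lfloor h/\gamma\rfloor$ rounds.

The $i$-th *sweep* of group $I$ consists of the $i$-th pulls of its $G$ arms. We draw all its noise variables at its first pull. For $j\in I$, the total contribution of a sweep is

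$$G\gamma v_I-\chi_I\sum_\xi\xi_j\varepsilon_\xi\ \sim\ \mathcal N(G\gamma v_I,\,2G\gamma v_I).$$

These contributions are independent over $j$, because the sign vectors are orthogonal.

We may therefore generate them as follows. Give each block $J$ fresh independent Brownian motions $X_j$ with drift 1 and variance 2. When a sweep of group $I$ starts, read the next increment of length $G\gamma v_I$ from each $X_j$ with $j\in I$. Complete these values independently to a standard Gaussian noise vector.

At any time, at most $K(K+1)$ pulls have been drawn but not yet made. For small $\gamma$, a block thus reads each $X_j$ for a time of at most $h'=(1+2/J)h$. The variables

$$Q_b=\min_j\sup_{u\le h'}X_j(u),$$

one for each block $b$, are nonnegative and i.i.d.

Let $M_b$ be the largest absolute noise variable drawn or used in block $b$. Let $E_b$ be $C_J\sqrt\gamma(1+M_b)$ plus the sum of the absolute errors of Lemma 1 in that block. Every sufficiently late block $[t_0,t_1]$ has two properties.

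1. For all $t$ in the block, $\min_jY_j(t)\le\max_jY_j(t_0)+Q_b+E_b$.
2. If piece $i$ is inactive at all times strictly between $t$ and $t_1$, then $Y_i(t_1)\le Y_i(t)+E_b$.

To see this, note that a late block has at most $K$ forced rounds. The total mass that it gives to arms outside the current group $\mathcal A(\cdot)$ is thus at most $K+1$. By (5), the arms affecting piece $i$ are pulled at most $C_J$ times while $i$ stays inactive. This proves property 2.

Likewise, arm $0$ is pulled at most $C_J$ times. The pulls made since $t_0$ therefore differ from the sweeps started since $t_0$ by at most $C_J$ pulls. Replacing $n$ by $N$ in the drift costs at most $C_J\gamma$. So $Y_j(t)-Y_j(t_0)\le\sup_{u\le h'}X_j(u)+E_b$ for each $j$, which proves property 1.

For each piece, apply both properties at its last active time in the block, or at $t_0$ if there is none. This gives

$$\max_jY_j(t_1)\le\max_jY_j(t_0)+R+Q_b+2E_b.$$

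Each noise variable appears in at most two blocks. Bounding $M_b^4$ by a sum of fourth powers shows that the long-run average of $M_b$ is at most $(6m)^{1/4}$. The long-run average of $E_b$ is thus $O(\gamma^{1/4})$ for fixed $J$ and $h$. By the law of large numbers,

$$\limsup_{t\to\infty}\frac{Z(t)}t\le\frac{R+\mathbb E[Q_1]+O(\gamma^{1/4})}{m}\quad\text{almost surely}.$$

Now use $\beta\ge\ell$, $T\le\ell/\gamma$ and Fatou's lemma, and let $\gamma\to0$:

$$\mathcal E(J,R)\le\frac{R+\mathbb E[Q_1]}h.\tag{12}$$

Finally, let $\theta>0$, $\vartheta=\min(\theta,\frac12)$ and $h=(\log J)/\vartheta^2$. For $a\in(0,1)$, Schilder's theorem [15, Theorem 5.2.3], applied near straight paths of slope just below $a$, gives

$$\mathbb P\Big(\sup_{u\le h'}X_1(u)\le ah'\Big)\ge\exp\Big(-\Big(\frac{(1-a)^2}4+o(1)\Big)h'\Big).$$

If $a>1-2\vartheta$, then $J$ times this probability tends to infinity, so $\mathbb P(Q_1\le ah')\to1$. The ratio $Q_1/h$ is bounded in $L^2$, being at most $\sup_{u\le h'}X_1(u)/h$. Hence $\limsup\mathbb E[Q_1]/h\le1-2\vartheta$, and (12) gives

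$$\limsup\mathcal E(J,R)\le\frac{\vartheta^2}\theta+1-2\vartheta.$$

The right side is $1-\theta$ for $\theta\le\frac12$ and $1/(4\theta)$ for $\theta>\frac12$. Together with D.1, this proves the theorem. $\square$
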